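# The Exact Price of Adaptive Filtering Without a Double-Talk Detector in Block-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the tracking of a linear system in white Gaussian noise whose unknown power is constant over blocks of $L$ samples and otherwise arbitrary. The benchmark is the Kalman filter that is told every noise power. For $L\ge3$, we present a filter of the same complexity that is told none of them. Its accumulated residual-echo-to-noise ratio, softly limited to one per block, is in expectation at most $L/(L-2)$ times the unlimited ratio accumulated by the Kalman filter. The bound has no additive term. It holds for every input sequence, known Gauss–Markov system model, power sequence, and horizon. No filter achieves a smaller constant, and for $L\le2$ no finite constant is possible. A bank of these filters comes arbitrarily close to the same constant when the model is one of a finite list and changes at unknown times, at the cost of a lower limiting level and a logarithmic additive term. We also give bounds for symmetric unimodal impulsive noise and, with independent white Gaussian regressors and $L\ge4$, for a linear-complexity version under an arbitrary near-end signal.**

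***Index Terms*—Acoustic echo cancelation, adaptive Kalman filtering, double-talk, impulsive noise, robust filtering, variable step-size.**

## I. Introduction

An echo canceler has to keep learning while the near-end level changes without notice. A large error may mean that the near-end speaker is active, and then adaptation should slow down. It may also mean that the filter is wrong, and then adaptation should speed up. The usual remedy combines a double-talk detector (DTD) [1] with a robust update [2].

Rey Vega, Rey, Benesty, and Tressens [3] obtain robustness without noise statistics by bounding the energy of each update. This limits the harm done by one sample, but it does not say how close the filter is to the best possible one. In echo cancelation, their algorithm still relies on a DTD and on a heuristic control for system changes. This leads to the question studied here: how much must a filter lose because it does not know the near-end power?

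Many algorithms estimate that power from the error signal, both in echo cancelation [4], [5] and in adaptive Kalman filtering [6], [7]. Kalman filters with error-dependent weights are known to have bounded influence [8]. To our knowledge, none of these methods has been proved competitive with the informed Kalman filter when the power varies arbitrarily.

The closest results come from statistics and concern a constant parameter. Bartlett [9] and Neyman and Scott [10] estimated a common mean from groups of $L$ observations with unknown variances. Weighting each group by the reciprocal of its residual energy gives the asymptotic efficiency $(L-2)/L$, and related asymptotics for regression appear in [11]. Our weights and our constant originate there. More recently, rates comparable to those with known variances were obtained for a common mean in two or more dimensions, up to polylogarithmic factors [12]; see [13] for regression. Online confidence sets for general regressors and unknown variances are also available [14]. Their bounds depend on the sum of the variances, which is dominated by the loud periods, whereas the Kalman filter draws its accuracy from the quiet ones.

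In this paper, we show that $L/(L-2)$ is the exact worst-case price of not knowing the power of block-Gaussian noise, for the softly limited loss defined in Section II. The filter of Section III attains it at every finite horizon, for all inputs and all known Gauss–Markov systems (Section IV). No independence assumption on the regressors, persistent excitation, or bound on the dynamic range is needed. Section V proves that no filter does better, and that blocks of three samples are the shortest with a finite price. Section VI treats impulses, unknown system changes, and linear complexity, each under its own assumptions.

Finally, we fix the notation. Time is divided into blocks of $L$ samples, indexed by $k$. The system $\mathbf w_k$ has $M$ coefficients, and the rows of the $L\times M$ matrix $\mathbf X_k$ are the regressors of block $k$. We observe

$$\mathbf d_k=\mathbf X_k\mathbf w_k+\mathbf v_k, \tag{1}$$

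where $\mathbf v_k$ contains the background noise and the near-end signal. The estimate available before block $k$ is $\hat{\mathbf w}_k$. The residual echo is $\mathbf u_k=\mathbf X_k(\mathbf w_k-\hat{\mathbf w}_k)$, and the error is $\mathbf e_k=\mathbf d_k-\mathbf X_k\hat{\mathbf w}_k=\mathbf u_k+\mathbf v_k$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

## II. The Kalman Filter With an Ideal Detector

Unless otherwise stated, we make two assumptions.

A1) $\mathbf w_1\sim\mathcal N(\mathbf 0,\mathbf P_1)$ and $\mathbf w_{k+1}=\mathbf F_k\mathbf w_k+\boldsymbol\xi_k$, where the $\boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\mathbf Q_k)$ are independent of each other and of $\mathbf w_1$. The matrices $\mathbf P_1,\mathbf F_k,\mathbf Q_k$ are known and may be singular.

A2) $\mathbf v_k=\sigma_k\mathbf z_k$, where the $\mathbf z_k\sim\mathcal N(\mathbf 0,\mathbf I_L)$ are independent of each other and of the system. The numbers $\sigma_k>0$ are unknown.

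The sequences $\{\mathbf X_k\}$ and $\{\sigma_k\}$ are deterministic and arbitrary. In particular, the regressors may come from a tapped delay line fed with speech. Random sequences that are jointly independent of the system and the $\mathbf z_k$ are covered by conditioning. We call the model *static* if $\mathbf F_k=\mathbf I$, $\mathbf Q_k=\mathbf 0$, and $\mathbf P_1$ is invertible.

Starting from $\hat{\mathbf w}_1=\mathbf 0$, consider the recursion

$$\begin{aligned}
\mathbf G_k&=\mathbf P_k\mathbf X_k^T(\mathbf X_k\mathbf P_k\mathbf X_k^T+\lambda_k^{-1}\mathbf I)^{-1},\\
\hat{\mathbf w}_{k+1}&=\mathbf F_k(\hat{\mathbf w}_k+\mu\,\mathbf G_k\mathbf e_k),\\
\mathbf P_{k+1}&=\mathbf F_k(\mathbf P_k-\mathbf G_k\mathbf X_k\mathbf P_k)\mathbf F_k^T+\mathbf Q_k.
\end{aligned}\tag{2}$$

An ideal DTD would report every $\sigma_k$. The choice $\lambda_k=\sigma_k^{-2}$, $\mu=1$ then gives the Kalman filter, which minimizes $E\|\mathbf u_k\|^2$ for every $k$. We mark its quantities with a circle.

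A near-end signal masks the residual echo, so we measure the echo relative to it. Define

$$t_k=\frac{\|\mathbf u_k\|^2}{\sigma_k^2},\qquad \ell_\beta(t)=\frac{t}{1+\beta t},\qquad \ell=\ell_1. \tag{3}$$

The loss $\ell(t_k)$ is close to $t_k$ when the echo is below the noise, and it is at least $1/2$ when $t_k\ge1$. The benchmark is the *Kalman cost*

$$\mathcal K_n=\sum_{k=1}^n\log\det\big(\mathbf I+\sigma_k^{-2}\mathbf X_k\mathbf P_k^\circ\mathbf X_k^T\big). \tag{4}$$

The vector $\mathbf u_k^\circ$ is zero-mean Gaussian with covariance $\mathbf X_k\mathbf P_k^\circ\mathbf X_k^T$. Since $\ell(t)\le\log(1+t)$, Jensen's inequality gives

$$\sum_{k=1}^nE[\ell(t_k^\circ)]\le\mathcal K_n\le\sum_{k=1}^nE[t_k^\circ]. \tag{5}$$

Moreover, $E[\ell(t_k^\circ)]\ge E[t_k^\circ]-3(E[t_k^\circ])^2$. Thus the three quantities in (5) nearly coincide when the Kalman filter keeps the echo well below the noise.

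## III. The Proposed Filter

### A. Choice of the Weights and the Step-Size

For $L\ge3$, the proposed filter is (2) with

$$\lambda_k=\frac{L-2}{\|\mathbf e_k\|^2},\qquad \mu=\kappa,\qquad\text{where }\ \kappa=\frac{L}{L-2}. \tag{6}$$

It is well defined because $\mathbf e_k\ne\mathbf 0$ almost surely. The noise power is estimated from the current block alone, without smoothing or thresholds.

When $\mathbf u_k=\mathbf 0$, the weight $\lambda_k$ is unbiased for $\sigma_k^{-2}$. However, it is correlated with the error that it multiplies. For small $\mathbf u_k$, this reduces $E[\lambda_k\mathbf e_k]$ to about $\kappa^{-1}\sigma_k^{-2}\mathbf u_k$, and the step-size $\kappa$ compensates for the reduction. The map $\mathbf e\mapsto(L-2)\mathbf e/\|\mathbf e\|^2$ is the correction term of the James–Stein estimator [15], which also requires three dimensions.

### B. Link With the Constrained Update Framework

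Using $h/(h+r)^2\le1/(4r)$ on the eigenvalues of $\mathbf X_k\mathbf P_k\mathbf X_k^T$, we obtain

$$\|\kappa\mathbf G_k\mathbf e_k\|^2\le\frac{\kappa^2\lambda_k\|\mathbf e_k\|^2}{4}\|\mathbf P_k\|=\frac{\kappa L}{4}\|\mathbf P_k\|. \tag{7}$$

The right-hand side is known before block $k$ arrives. Hence the correction satisfies an energy constraint of the type introduced in [3], whatever the noise is. The covariance recursion supplies the delta sequence.

## IV. Performance of the Proposed Filter

We first derive an energy relation. Then we bound its mean over one block and add up the bounds.

### A. Energy Relation

Fix a horizon $n$. Let $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I_D)$, with $D=nM$, consist of $n$ groups $\boldsymbol\theta^{(j)}$ of length $M$. We can represent A1) by $\mathbf w_1=\mathbf P_1^{1/2}\boldsymbol\theta^{(1)}$ and $\boldsymbol\xi_k=\mathbf Q_k^{1/2}\boldsymbol\theta^{(k+1)}$. Then $\mathbf w_k=\mathbf B_k\boldsymbol\theta$, where $\mathbf B_k$ is deterministic and involves only the first $k$ groups.

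Put $\mathbf C_k=\mathbf X_k\mathbf B_k$, $\mathbf A_0=\mathbf I$, $\hat{\boldsymbol\theta}_0=\mathbf 0$, and

$$\mathbf A_k=\mathbf A_{k-1}+\lambda_k\mathbf C_k^T\mathbf C_k,\qquad
\hat{\boldsymbol\theta}_k=\hat{\boldsymbol\theta}_{k-1}+\mu\lambda_k\mathbf A_k^{-1}\mathbf C_k^T\mathbf e_k. \tag{8}$$

For any positive weights and any $\mu$, we claim that

$$\hat{\mathbf w}_k=\mathbf B_k\hat{\boldsymbol\theta}_{k-1},\qquad \mathbf P_k=\mathbf B_k\mathbf A_{k-1}^{-1}\mathbf B_k^T. \tag{9}$$

This holds for $k=1$. If it holds for $k$, the matrix inversion lemma gives

$$\mathbf B_k\hat{\boldsymbol\theta}_k=\hat{\mathbf w}_k+\mu\mathbf G_k\mathbf e_k,\qquad \mathbf B_k\mathbf A_k^{-1}\mathbf B_k^T=\mathbf P_k-\mathbf G_k\mathbf X_k\mathbf P_k.$$

On group $k+1$, the vector $\hat{\boldsymbol\theta}_k$ vanishes and $\mathbf A_k$ acts as the identity. Hence (9) holds for $k+1$.

Define

$$\mathbf H_k=\mathbf X_k\mathbf P_k\mathbf X_k^T,\qquad \mathbf N_k=\lambda_k\mathbf C_k\mathbf A_k^{-1}\mathbf C_k^T=\lambda_k\mathbf H_k(\mathbf I+\lambda_k\mathbf H_k)^{-1}.$$

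Then

$$\Lambda_k:=\log\frac{\det\mathbf A_k}{\det\mathbf A_{k-1}}=\log\det(\mathbf I+\lambda_k\mathbf H_k)=-\log\det(\mathbf I-\mathbf N_k). \tag{10}$$

Applied to the Kalman filter, (10) shows that

$$\mathcal K_n=\log\det\Big(\mathbf I+\sum_{k=1}^n\sigma_k^{-2}\mathbf C_k^T\mathbf C_k\Big). \tag{11}$$

Under A2), this is twice the mutual information $I_n$ between $\boldsymbol\theta$ and $(\mathbf d_1,\dots,\mathbf d_n)$.

Let $V_k=(\boldsymbol\theta-\hat{\boldsymbol\theta}_k)^T\mathbf A_k(\boldsymbol\theta-\hat{\boldsymbol\theta}_k)$. This is the usual potential for recursive least squares and online Newton methods [16], [17]. Since $\mathbf u_k=\mathbf C_k(\boldsymbol\theta-\hat{\boldsymbol\theta}_{k-1})$, expanding (8) gives

$$V_k-V_{k-1}=\lambda_k\|\mathbf u_k\|^2-2\mu\lambda_k\mathbf u_k^T\mathbf e_k+\mu^2\lambda_k\mathbf e_k^T\mathbf N_k\mathbf e_k. \tag{12}$$

### B. Behavior Over One Block

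Let $E_k$ denote expectation given the whole system trajectory and the noise before block $k$. Under $E_k$, the quantities $\mathbf u_k$ and $\mathbf H_k$ are fixed, while $\lambda_k$ and $\mathbf N_k$ depend on $\mathbf e_k$. The following lemma, proved in Appendix A, is the main technical step. It requires neither $\mathbf u_k$ nor $\mathbf H_k$ to be small.

*Lemma 1:* Under A2), with $L\ge3$ and the choice (6),

$$E_k[\lambda_k]\le\sigma_k^{-2},\qquad E_k[V_k-V_{k-1}]\le-\ell(t_k)+c\,E_k[\Lambda_k] \tag{13}$$

with $c=\kappa$.

### C. Behavior Over the Whole Horizon

Summing (13) leaves the term $E[V_0]=nM$, which is too large for a tracking bound. An entropy argument removes it.

*Lemma 2:* Assume A1), and let $\lambda_k$ be as in (6), with any $\mu>0$ and any noise independent of the system. If (13) holds for all $k\le n$ with some $c\ge1$, and $2I_n\le\mathcal K_n$, then $\sum_{k\le n}E[\ell(t_k)]\le c\,\mathcal K_n$.

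*Proof:* Concavity of $\log\det$, the first part of (13), and (11) give

$$0\le E[\log\det\mathbf A_n]\le\log\det E[\mathbf A_n]\le\mathcal K_n. \tag{14}$$

The increment (12) is at least $-\mu^2(L-2)$, so (13) and (14) show that it is integrable. Summing (13),

$$\sum_{k=1}^nE[\ell(t_k)]\le E[V_0]-E[V_n]+c\,E[\log\det\mathbf A_n]. \tag{15}$$

Both $\hat{\boldsymbol\theta}_n$ and $\mathbf A_n$ are functions of the observations. The conditional entropy of $\boldsymbol\theta$ given the observations is therefore at most its cross-entropy with $\mathcal N(\hat{\boldsymbol\theta}_n,\mathbf A_n^{-1})$. That is,

$$\frac D2\log(2\pi e)-I_n\le\frac D2\log(2\pi)+\frac12E[V_n-\log\det\mathbf A_n].$$

Since $E[V_0]=D$, this reads $E[V_0]-E[V_n]\le2I_n-E[\log\det\mathbf A_n]$. The right-hand side of (15) is thus at most

$$2I_n+(c-1)E[\log\det\mathbf A_n]\le c\,\mathcal K_n.\qquad\square$$

*Theorem 1:* Assume A1), A2), and $L\ge3$. For every input sequence, power sequence, and horizon $n$, the filter (2), (6) satisfies

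$$\boxed{\ \sum_{k=1}^nE\left[\frac{\|\mathbf u_k\|^2}{\sigma_k^2+\|\mathbf u_k\|^2}\right]\le\frac{L}{L-2}\,\mathcal K_n\le\frac{L}{L-2}\sum_{k=1}^n\frac{E\|\mathbf u_k^\circ\|^2}{\sigma_k^2}.\ } \tag{16}$$

If the filter uses a static model and the true system is any fixed vector $\mathbf w$, the left-hand side is at most $\mathbf w^T\mathbf P_1^{-1}\mathbf w+\kappa\mathcal K_n$.

*Proof:* Lemmas 1 and 2, together with (5), give (16). For a fixed system, take $\boldsymbol\theta^{(1)}=\mathbf P_1^{-1/2}\mathbf w$ and set the other groups to zero. Inequalities (14) and (15) remain valid, with $V_0=\mathbf w^T\mathbf P_1^{-1}\mathbf w$ and $V_n\ge0$. □

The factor in (16) is 4.8 dB for $L=3$, 3 dB for $L=4$, and less than 0.3 dB for $L=32$. It does not depend on how loud or how frequent the double-talk is.

## V. Optimality of the Constant

We now show that the factor cannot be reduced by any method, whatever its complexity. A *blind filter* is any rule, possibly randomized, that estimates $\mathbf X_k\mathbf w_k$ without being told the powers. We let it use the model, all the inputs, the range of the powers, and $\mathbf d_1,\dots,\mathbf d_k$, including the current block. We write $\mathbf u_k$ for its estimation error. Any practical DTD computed from these signals is part of such a rule.

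*Theorem 2:* Let $0<c<L/(L-2)$ if $L\ge3$, and let $c>0$ be arbitrary if $L\le2$. There is a finite $\Gamma$, depending only on $c$ and $L$, with the following property. Assume A1) with a static model, and A2). Let the $\mathbf X_k$ be bounded, and let the smallest eigenvalue of $\sum_{k\le n}\mathbf X_k^T\mathbf X_k$ tend to infinity. Fix $\beta>0$. Then, for all sufficiently large $n$ and every blind filter, there are powers $\sigma_1^2,\dots,\sigma_n^2\in[1,\Gamma]$ such that

$$\sum_{k=1}^nE[\ell_\beta(t_k)]\ge c\,\mathcal K_n. \tag{17}$$

The proof is in Appendix B. The constant of Theorem 1 is therefore optimal for each filter length and each bounded, exciting input, and a lower limiting level does not improve it.

*Remark:* Some compression of large values of $t_k$ is unavoidable in (16). Take a static model with $M=L$ and $\mathbf P_1=\mathbf X_1=\mathbf X_2=\mathbf I$. Suppose that a filter with $\hat{\mathbf w}_2=\hat{\mathbf w}_2(\mathbf d_1)$ satisfied $E[t_1+t_2]\le C\,E[t_1^\circ+t_2^\circ]$ for all powers. Letting $\sigma_2\to0$ gives

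$$E\|\mathbf w_1-\hat{\mathbf w}_2(\mathbf d_1)\|^2\le CL\sigma_1^2/(1+\sigma_1^2).$$

As $\sigma_1\to0$, Fatou's lemma forces $\hat{\mathbf w}_2(\mathbf d)=\mathbf d$ almost everywhere. The left-hand side then equals $L\sigma_1^2$, which is a contradiction for large $\sigma_1$.

## VI. Practical Considerations

### A. Impulsive Noise

Assumption A2) excludes isolated impulses. We can add them as follows.

A3) $\mathbf v_k=\sigma_k(\mathbf z_k+\boldsymbol\eta_k)$, with $\sigma_k$ and $\mathbf z_k$ as in A2). The entries of the $\boldsymbol\eta_k$ are independent of each other and of everything else. Each has a symmetric unimodal law, possibly with an atom at zero, and mean absolute value at most $\alpha$.

The laws may be unknown and may differ between samples. This includes the Bernoulli–Gaussian impulses of [3] and symmetric stable noise of index greater than one. It also includes Gaussian noise whose power changes by at most a fixed factor per sample, with no alignment to the blocks: take $\sigma_k^2$ to be the smallest power in the block.

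*Theorem 3:* Assume A1) and A3) with $L=3$. Run (2) with $\lambda_k=\|\mathbf e_k\|^{-2}$ and $\mu=1152(1+\alpha)^2$. Then, for all inputs, powers, and horizons,

$$\sum_{k=1}^nE[\ell(t_k)]\le\mu^2\mathcal K_n. \tag{18}$$

Here $\mathcal K_n$ is still (4), so the benchmark knows the powers and receives no impulses. The proof is in Appendix C. The constant is large and we do not claim that it is sharp, but it depends only on $\alpha$.

### B. Nonstationary Control

Suppose that the system may change abruptly at unknown times, and that between changes it follows one of $q$ given models of the form A1). For example, the models may be random walks of different speeds. Fix $0<\epsilon<1$, and put

$$\beta=\Big(\frac{5L}{\epsilon}\Big)^2,\qquad\gamma=\frac{\epsilon}{4\kappa},\qquad
T(\mathbf e,\mathbf e')=\frac{2(\|\mathbf e\|^2-\|\mathbf e'\|^2)}{\|\mathbf e+\mathbf e'\|^2+\beta\|\mathbf e-\mathbf e'\|^2}. \tag{19}$$

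We run a bank of copies of (2), (6), with weights $p_i$. At block $k$:

1) Multiply the existing weights by $1-1/k$. Start one new copy for each model, with weight $1/(kq)$.

2) Use the estimate of copy $i$ with probability $p_i$.

3) Observe the errors $\mathbf e_k^i$, update every copy, and replace all weights simultaneously by

$$p_i\leftarrow p_i\Big[1+\gamma\sum_jp_jT(\mathbf e_k^j,\mathbf e_k^i)\Big]. \tag{20}$$

The function $T$ is antisymmetric and $|T|\le\beta^{-1/2}$, so the weights remain a probability vector. The restart schedule follows [18] and the multiplicative update follows [19]. Bounded antisymmetric comparisons are an idea from $\rho$-estimation [20].

*Theorem 4:* Assume A2) and $L\ge3$, with an arbitrary system trajectory independent of the noise. Suppose that $(\mathbf w_{n_0},\dots,\mathbf w_n)$ is distributed according to one of the $q$ models, started at block $n_0$. Let $\mathcal K_{n_0,n}$ be the cost (4) of the Kalman filter started at $n_0$ with that model and the true powers. Then, for all inputs and powers, the bank satisfies

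$$\sum_{k=n_0}^nE[\ell_\beta(t_k)]\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\frac{L}{L-2}\,\mathcal K_{n_0,n}+\frac{8L\kappa}{\epsilon(1-\epsilon)}\log(nq). \tag{21}$$

The proof is in Appendix D. The bound holds on every such interval, including one that begins during double-talk. By Theorem 2, applied with large $M$ and a well-conditioned input, the leading factor cannot be brought below $L/(L-2)$. The drawback of the scheme is that $kq$ copies are running at block $k$.

### C. A Version With Linear Complexity

For white regressors, we can replace the matrix $\mathbf A_k$ by a scalar. With $a_0>0$, $\hat{\mathbf w}_1=\mathbf 0$, and $\lambda_k$ as in (6), let

$$a_k=a_{k-1}+L\lambda_k,\qquad\hat{\mathbf w}_{k+1}=\hat{\mathbf w}_k+\frac{\kappa\lambda_k}{a_k}\mathbf X_k^T\mathbf e_k. \tag{22}$$

This is a variable step-size block LMS algorithm with $O(M)$ operations per sample. Under the classical independence assumption on the regressors, it needs no model of the near-end signal.

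*Theorem 5:* Let $L\ge4$, let the system be a fixed vector $\mathbf w$, and let all rows of the $\mathbf X_k$ be independent $\mathcal N(\mathbf 0,\mathbf I_M)$ vectors. Let the $\mathbf v_k$ be arbitrary nonzero deterministic vectors. Put $s_k=\|\mathbf v_k\|^2/(L-2)$ and $m_k=\|\mathbf w-\hat{\mathbf w}_k\|^2$. Then (22) satisfies

$$\sum_{k=1}^nE\left[\frac{Lm_k}{s_k+m_k}\right]\le a_0\|\mathbf w\|^2+\frac{L}{L-2}(M+L-1)\log\Big(1+\frac{L}{a_0}\sum_{k=1}^n\frac1{s_k}\Big). \tag{23}$$

The proof is in Appendix E. For comparison, take the static model with $\mathbf P_1=\mathbf I/a_0$ and $\sigma_k^2=s_k$, and replace $\mathbf X_k^T\mathbf X_k$ in (11) by its mean. The Kalman cost is then $M$ times the logarithm in (23).

## VII. Conclusion

We determined what it costs not to know the power of block-Gaussian noise. For the softly limited loss (3) and a known Gauss–Markov model, the best possible factor relative to the Kalman cost is $L/(L-2)$ when $L\ge3$, and it is infinite when $L\le2$. A Kalman recursion with the weights and step-size (6) attains this factor for all inputs, power sequences, and horizons. A bank of these filters nearly retains it through unknown system changes.

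The guarantees concern the accumulated loss, not each individual block. We have not evaluated the filters on recorded speech. The best constant under impulsive noise, and a version of Theorem 4 with a bounded number of copies, remain open.

## Appendix A: Proof of Lemma 1

Drop the index $k$. Dividing $\mathbf u$ and $\mathbf e$ by $\sigma$ and $\mathbf H$ by $\sigma^2$ leaves $\mathbf N$ and (12) unchanged, so we take $\sigma=1$. Then $\mathbf e\sim\mathcal N(\mathbf u,\mathbf I)$ and $t=\|\mathbf u\|^2$. Rotate the coordinates so that $\mathbf u$ lies along the first axis.

Let $J$ be Poisson with mean $t/2$, and put $\nu=L+2J$. By the standard representation of the noncentral chi-square law, we may take $e_1^2\sim\chi^2_{1+2J}$ given $J$, independently of the other coordinates. Then $\rho=\|\mathbf e\|^2\sim\chi^2_\nu$ given $J$. We use the identities

$$E[\mathbf e\,g(\rho)]=\mathbf u\,E[g(\chi^2_{\nu+2})],\qquad E[2Jg(J)]=t\,E[g(J+1)], \tag{24}$$

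and $E[1/\chi_r^2]=1/(r-2)$ for $r>2$. The first identity follows by differentiating $E[g(\rho)]=E[g(\chi^2_\nu)]$ with respect to $\mathbf u$. They give

$$E[\lambda]=E\Big[\frac{L-2}{\nu-2}\Big]\le1,\qquad\kappa E[\lambda\mathbf u^T\mathbf e]=t\,E\Big[\frac L\nu\Big]. \tag{25}$$

This proves the first part of (13).

*The first two terms of (12).* Define

$$\tau=t\,E\Big[\frac{L+2}{\nu+2}\Big]=(L+2)E\Big[\frac{2J}{\nu}\Big].$$

Jensen's inequality in the first form, and $2J\le\nu$ in the second, give

$$\frac{(L+2)t}{L+2+t}\le\tau\le L+2. \tag{26}$$

We have

$$\frac{2L}{\nu}-\frac{L-2}{\nu-2}-\frac{L+2}{\nu+2}=\frac{8(\nu-L)}{\nu(\nu^2-4)}\ge0.$$

Together with (25), this yields

$$E[\lambda t-2\kappa\lambda\mathbf u^T\mathbf e]\le-\tau. \tag{27}$$

*The last term of (12).* This term equals $\kappa L\,\mathbf e^T\mathbf N\mathbf e/\rho$, and $\mathbf N$ depends on $\mathbf e$ only through $\rho$. The off-diagonal contributions have zero mean, because the signs of $e_2,\dots,e_L$ can be flipped separately.

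Given $J$, the vector $(e_1^2,\dots,e_L^2)/\rho$ is Dirichlet and independent of $\rho$. Its first entry has mean $(1+2J)/\nu$, and the others have mean $1/\nu$. Hence

$$\begin{aligned}
E\Big[L\frac{\mathbf e^T\mathbf N\mathbf e}{\rho}\Big]
&=E\Big[\operatorname{Tr}\mathbf N+\frac{2J}{\nu}(LN_{11}-\operatorname{Tr}\mathbf N)\Big]\\
&\le E[\operatorname{Tr}\mathbf N]+(L-1)E\Big[\frac{2J}{\nu}\|\mathbf N\|\Big].
\end{aligned}$$

The norm $\|\mathbf N\|=\lambda\|\mathbf H\|/(1+\lambda\|\mathbf H\|)$ is nonincreasing in $\rho$, so its conditional mean is nonincreasing in $J$. On the other hand, $2J/\nu$ increases with $J$. By Chebyshev's association inequality, the last term is at most $yE\|\mathbf N\|$, where

$$y=b\tau,\qquad b=\frac{L-1}{L+2}.$$

Since $x+\log(1-x)\le0$ on $[0,1)$, equation (10) gives $\operatorname{Tr}\mathbf N-\Lambda\le\|\mathbf N\|+\log(1-\|\mathbf N\|)$. Therefore

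$$E\Big[L\frac{\mathbf e^T\mathbf N\mathbf e}{\rho}-\Lambda\Big]\le\max_{0\le x<1}\{(1+y)x+\log(1-x)\}=\phi(y), \tag{28}$$

where $\phi(y)=y-\log(1+y)$.

*Combining the terms.* By (27) and (28),

$$E[V_k-V_{k-1}-\kappa\Lambda]\le-\tau+\kappa\phi(b\tau).$$

We claim that $\kappa\phi(b\tau)\le\phi(\tau)$. Comparing derivatives, it suffices to show

$$\kappa b^2(1+x)\le1+bx\qquad\text{for }0\le x\le L+2.$$

For $L\ge4$, this follows from $b\le1$ and $\kappa b=L(L-1)/(L^2-4)\le1$. For $L=3$, it reads $12(1+x)\le25+10x$, which holds for $x\le5$.

The expectation is thus at most $-\log(1+\tau)$. Finally, for $t>0$, (26) gives

$$\log(1+\tau)\ge\Big(\frac1\tau+\frac12\Big)^{-1}\ge\Big(\frac1t+\frac1{L+2}+\frac12\Big)^{-1}\ge\ell(t).$$

For $t=0$ both sides vanish. □

## Appendix B: Proof of Theorem 2

We draw the powers at random, a standard device for nuisance parameters [21], and apply a truncated form of the van Trees inequality [22].

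*The noise law.* Let $\sigma^2$ be uniform on $[1,\Gamma]$, let $\mathbf v=\sigma\mathbf z$, and put $\bar\lambda=E[\sigma^{-2}]$. The score of $\mathbf v$ is $-\mathbf vE[\sigma^{-2}\mid\mathbf v]$. By symmetry, its Fisher information matrix is $\Phi\mathbf I$, and $0<\Phi\le\bar\lambda\le1$ by Jensen's inequality. Moreover,

$$L\Phi=E[\sigma^{-2}g(\|\mathbf v\|^2)],\qquad g(\rho)=E\big[\rho/\sigma^2\,\big|\,\|\mathbf v\|^2=\rho\big].$$

The substitution $x=\rho/\sigma^2$ gives

$$g(\rho)=\frac{\int_{\rho/\Gamma}^{\rho}x^{L/2-1}e^{-x/2}\,dx}{\int_{\rho/\Gamma}^{\rho}x^{L/2-2}e^{-x/2}\,dx}. \tag{29}$$

Weighting the law of $\sigma^2$ by $\sigma^{-2}$ makes $\log\sigma^2$ uniform. Hence $L\Phi/\bar\lambda=E[g(\Gamma^UW)]$, where $U$ is uniform on $(0,1)$ and $W\sim\chi_L^2$ is independent of $U$.

As $\Gamma\to\infty$, the limits of integration at $\rho=\Gamma^UW$ tend to $0$ and $\infty$. For $L\ge3$, the ratio (29) tends to $L-2$. For $L\le2$, its denominator diverges and the ratio tends to zero.

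To pass to the expectation, note that $g(\rho)$ is the mean of a density on $[a,\rho]$, with $a=\rho/\Gamma\le W$. Multiplying that density by $x^2$ and removing the upper limit can only increase the mean. After a shift by $a$, the resulting density is proportional to $(x+a)^{L/2}e^{-x/2}$, which has a decreasing ratio to the $\chi^2_{L+2}$ density. Thus $g(\Gamma^UW)\le W+L+2$, and dominated convergence yields

$$\lim_{\Gamma\to\infty}\frac{\Phi}{\bar\lambda}=\frac{\max(L-2,0)}{L}. \tag{30}$$

Fix $\Gamma$ with $\bar\lambda/\Phi>c$, and then $\epsilon>0$ with $\bar\lambda/\Phi>c(1+\beta L\epsilon)$.

*One block.* Draw the $\sigma_k^2$ independently from this law, and condition on any randomization of the filter. Write $\mathbf w$ for the static system, and put

$$\boldsymbol\Omega_k=\mathbf P_1^{-1}+\Phi\sum_{j\le k}\mathbf X_j^T\mathbf X_j.$$

Condition also on $\sigma_k$. Let $\mathbf s$ be the gradient, with respect to $\mathbf w$, of the logarithm of the joint density of $(\mathbf w,\mathbf d_1,\dots,\mathbf d_k)$. Since $\sigma_k\ge1$,

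$$E[\mathbf s\mathbf s^T]\preceq\boldsymbol\Omega':=\boldsymbol\Omega_{k-1}+\mathbf X_k^T\mathbf X_k.$$

Let $\mathbf x^T$ be a row of $\mathbf X_k$, and let $u$ be the corresponding entry of $\mathbf u_k$. Let $\psi$ be $u$ clipped to $[-\sqrt\epsilon,\sqrt\epsilon]$. Put $m=E[\psi^2]$, $\mathbf a=(\boldsymbol\Omega')^{-1}\mathbf x$, and $h=\mathbf x^T\mathbf a$. Integration by parts in the direction $\mathbf a$ and the Cauchy–Schwarz inequality give

$$h\,P[|u|<\sqrt\epsilon]=-E[\psi\,\mathbf a^T\mathbf s]\le\sqrt{mh}.$$

The probability is at least $1-m/\epsilon$. Hence $m\ge h(1-2m/\epsilon)$, that is,

$$m\ge\frac{h}{1+2h/\epsilon}.$$

By the assumptions on the input, $h\to0$ and $\boldsymbol\Omega'\preceq(1+o(1))\boldsymbol\Omega_{k-1}$ as $k\to\infty$. Also, $\ell_\beta$ is increasing and $\sigma_k^{-2}\sum\psi^2\le L\epsilon$, where the sum runs over the rows. Therefore

$$\ell_\beta(t_k)\ge\frac{\sigma_k^{-2}\sum\psi^2}{1+\beta L\epsilon}.$$

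Averaging over $\sigma_k$,

$$E[\ell_\beta(t_k)]\ge\frac{(1-o(1))\bar\lambda}{1+\beta L\epsilon}\operatorname{Tr}\big[\mathbf X_k\boldsymbol\Omega_{k-1}^{-1}\mathbf X_k^T\big], \tag{31}$$

where the $o(1)$ term does not depend on the filter.

*Summation.* The trace in (31) is at least $\Phi^{-1}\log(\det\boldsymbol\Omega_k/\det\boldsymbol\Omega_{k-1})$. Let $Z_n=\log\det(\mathbf P_1\boldsymbol\Omega_n)$, which tends to infinity. The accumulated loss, averaged over the powers, is at least

$$\frac{(1-o(1))\bar\lambda}{\Phi(1+\beta L\epsilon)}\,Z_n.$$

Some power sequence gives at least this average. For every sequence in $[1,\Gamma]$, equation (11) gives $\mathcal K_n\le Z_n+M\log(1/\Phi)$. This proves (17) for large $n$. □

## Appendix C: Proof of Theorem 3

The observations under A3) are obtained by adding independent noise to those under A2). Hence $2I_n\le\mathcal K_n$. By Lemma 2, it suffices to prove (13) with $c=\mu^2$. Normalize $\sigma_k=1$, and put $b=1+\alpha$ and $R=144b^2$. Conditioning on $\boldsymbol\eta$ in (25) gives $E[\lambda]\le1$.

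A sum of independent symmetric unimodal variables is symmetric unimodal, and every such law is a mixture of centered uniform laws [23]. Thus, given some $s_j>0$, the entry $v_j$ is uniform on $[-s_j,s_j]$, with $E[s_j]=2E|v_j|\le2b$. Its density $f_j$ is nonincreasing in $|x|$, so $x^2f_j(x)\le E|v_j|\le b$.

Let $r_j^2=\sum_{i\ne j}e_i^2$, which is independent of $v_j$. It is stochastically larger than $\chi_2^2$, so $E[1/r_j]\le\sqrt{\pi/2}$. Therefore

$$E[\lambda v_j^2]\le b\,E\int_{-\infty}^{\infty}\frac{dx}{(u_j+x)^2+r_j^2}\le\pi b\sqrt{\pi/2}.$$

Since $t\le2\|\mathbf e\|^2+2\|\mathbf v\|^2$, we get $E[\lambda t]\le2+6\pi b\sqrt{\pi/2}\le26b$. Hence

$$E[\lambda t]\le\min(t,R). \tag{32}$$

Next, average over $v_j$ with all the $s_i$ and the other entries fixed. Using $\log\frac{1+x}{1-x}\ge2x$ for $0\le x<1$, the mean of $\lambda u_je_j$ is

$$\frac{|u_j|}{4s_j}\log\frac{(|u_j|+s_j)^2+r_j^2}{(|u_j|-s_j)^2+r_j^2}\ge\frac{u_j^2}{u_j^2+s_j^2+r_j^2}\ge\frac{u_j^2}{2(t+\sum_is_i^2)}.$$

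By Markov's inequality, $\sum_is_i\le12b$ with probability at least $1/2$. Summing over $j$,

$$E[\lambda\mathbf u^T\mathbf e]\ge\frac{t}{4(t+R)}\ge\frac{\min(t,R)}{8R}. \tag{33}$$

As $\mu=8R$, the first two terms of (12) have mean at most $-\min(t,R)\le-\ell(t)$. The last term is at most $\mu^2\|\mathbf N\|\le\mu^2\Lambda$. □

## Appendix D: Proof of Theorem 4

*Lemma 3:* Let $\mathbf e=\mathbf u+\sigma\mathbf z$ and $\mathbf e'=\mathbf u'+\sigma\mathbf z$, with $\mathbf u,\mathbf u'$ fixed and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_L)$, $L\ge3$. Put $t=\|\mathbf u\|^2/\sigma^2$ and $t'=\|\mathbf u'\|^2/\sigma^2$. Then

$$Y:=\frac{2L}{\gamma}E\log\big(1+\gamma T(\mathbf e,\mathbf e')\big)\ge(1-\epsilon)\ell_\beta(t)-(1+\epsilon)^2\ell(t'). \tag{34}$$

*Proof:* By scaling, take $\sigma=1$. Let $\bar{\mathbf u}=(\mathbf u+\mathbf u')/2$, $\boldsymbol\delta=(\mathbf u-\mathbf u')/2$, $\bar{\mathbf e}=\bar{\mathbf u}+\mathbf z$, and $a=\beta\|\boldsymbol\delta\|^2$. Then

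$$T=\frac{2\boldsymbol\delta^T\bar{\mathbf e}}{\|\bar{\mathbf e}\|^2+a},\qquad\|\bar{\mathbf u}\|^2+\|\boldsymbol\delta\|^2=\frac{t+t'}2.$$

As in Appendix A, write $W=\|\bar{\mathbf e}\|^2\sim\chi^2_\nu$ given $\nu$, where $\nu\ge L$ and $E[\nu]=L+\|\bar{\mathbf u}\|^2$. By (24),

$$E[T]=\frac{t-t'}{2}\,h,\qquad h=E\Big[\frac1{\chi^2_{\nu+2}+a}\Big]=E\Big[\frac1\nu\,\frac{W}{W+a}\Big].$$

Clearly $Lh\le1$. Jensen's inequality, applied first to $1/W$ given $\nu$ and then to $\nu$, gives $h\ge1/(L+\|\bar{\mathbf u}\|^2+\kappa a)$. Since $\kappa\le L$ and $\beta\ge1$,

$$\frac1{1+\beta(t+t')/2}\le Lh\le1. \tag{35}$$

The functions $1/W$ and $W/(W+a)$ are monotone in opposite directions. The association inequality, applied given $\nu$, yields

$$E\Big[\frac1{W+a}\Big]\le E\Big[\frac1{\nu-2}\,\frac W{W+a}\Big]\le\kappa h.$$

Hence $E[T^2]\le4\|\boldsymbol\delta\|^2\kappa h\le2\kappa(t+t')h$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

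$$Y\ge Lh\,[(1-\epsilon)t-(1+\epsilon)t'].$$

If the bracket is negative, we use $Lh\le1$. Otherwise $t'\le t$, and (35) gives $Lh\ge1/(1+\beta t)$. In both cases,

$$Y\ge(1-\epsilon)\ell_\beta(t)-(1+\epsilon)t'.$$

On the other hand, $|T|\le\beta^{-1/2}$ and $\ell_\beta\le1/\beta$ give

$$Y\ge-4L\beta^{-1/2}\ge\ell_\beta(t)-\epsilon.$$

Thus $Y\ge(1-\epsilon)\ell_\beta(t)-(1+\epsilon)\min(t',\epsilon)$. Finally, $\min(t',\epsilon)\le(1+\epsilon)\ell(t')$. □

Let $i$ be the copy started at $n_0$ with the correct model. Up to block $n$, step 1) contributes to its weight the factor

$$\frac1{n_0q}\prod_{k=n_0+1}^n\Big(1-\frac1k\Big)=\frac1{nq}.$$

Its weight never exceeds one. Let $p_{j,k}$ be the weights used in step 2) of block $k$. By (20) and concavity of the logarithm,

$$\sum_{k=n_0}^n\sum_jp_{j,k}\log\big(1+\gamma T(\mathbf e_k^j,\mathbf e_k^i)\big)\le\log(nq).$$

These weights and the residual echoes of all copies are fixed under $E_k$. Lemma 3 therefore gives

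$$(1-\epsilon)\sum_{k=n_0}^nE[\ell_\beta(t_k)]\le(1+\epsilon)^2\sum_{k=n_0}^nE[\ell(t_k^i)]+\frac{2L}{\gamma}\log(nq).$$

Applying Theorem 1 to copy $i$ proves (21). □

## Appendix E: Proof of Theorem 5

Let $U_k=a_km_{k+1}$, so that $U_0=a_0\|\mathbf w\|^2$. Condition on the blocks before $k$, and drop the index where possible. From (22),

$$U_k-U_{k-1}=L\lambda m-2\kappa\lambda\mathbf u^T\mathbf e+\frac{\kappa^2\lambda^2}{a_k}\|\mathbf X^T\mathbf e\|^2. \tag{36}$$

Suppose that $m>0$. Then $\mathbf u\sim\mathcal N(\mathbf 0,m\mathbf I_L)$ and $\mathbf e=\mathbf v+\mathbf u$. The divergence of $\mathbf e/\|\mathbf e\|^2$ is $\lambda$, so Gaussian integration by parts gives $\kappa E[\lambda\mathbf u^T\mathbf e]=LmE[\lambda]$. The first two terms of (36) thus have mean $-LmE[\lambda]$.

With $J$ Poisson of mean $\|\mathbf v\|^2/(2m)$,

$$E[\lambda]=\frac{L-2}{m}E\Big[\frac1{L-2+2J}\Big].$$

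Jensen's inequality bounds this from below. Since $L\ge4$, the expectation on the right is at most $E[1/(2+2J)]\le m/\|\mathbf v\|^2$. Hence

$$\frac1{s_k+m}\le E[\lambda]\le\frac1{s_k}. \tag{37}$$

The part of $\mathbf X$ orthogonal to $\mathbf w-\hat{\mathbf w}_k$ is independent of $\mathbf u$. Therefore

$$E\big[\|\mathbf X^T\mathbf e\|^2\,\big|\,\mathbf u\big]=(M-1)\|\mathbf e\|^2+\frac{(\mathbf u^T\mathbf e)^2}{m}\le\Big(M-1+\frac{\|\mathbf u\|^2}m\Big)\|\mathbf e\|^2.$$

The mean of the last term of (36) is then at most $\kappa E[(M-1+\|\mathbf u\|^2/m)\,g(\mathbf e)]$, where

$$g(\mathbf e)=\frac{L\lambda}{a_k}=\frac{b}{\|\mathbf e\|^2+b},\qquad b=\frac{L(L-2)}{a_{k-1}}.$$

For $L\ge4$, the Laplacian of $g$ satisfies

$$\nabla^2g=\frac{b\,[(8-2L)\|\mathbf e\|^2-2Lb]}{(\|\mathbf e\|^2+b)^3}\le0.$$

Two integrations by parts give $E[(\|\mathbf u\|^2/m-L)g]=mE[\nabla^2g]\le0$. Also, $g=1-a_{k-1}/a_k\le\log(a_k/a_{k-1})$. Altogether,

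$$E[U_k-U_{k-1}]\le-\frac{Lm}{s_k+m}+\kappa(M+L-1)E\Big[\log\frac{a_k}{a_{k-1}}\Big].$$

If $m=0$, then $\mathbf e=\mathbf v$ and $E\|\mathbf X^T\mathbf e\|^2=M\|\mathbf e\|^2$, so this inequality and (37) still hold. Summing over $k$, dropping $U_n\ge0$, and bounding $E[\log(a_n/a_0)]$ by Jensen's inequality and (37) gives (23). □

## References

[1] D. L. Duttweiler, "A twelve-channel digital echo canceler," *IEEE Trans. Commun.*, vol. 26, no. 5, pp. 647–653, 1978.

[2] T. Gänsler, S. L. Gay, M. M. Sondhi, and J. Benesty, "Double-talk robust fast converging algorithms for network echo cancellation," *IEEE Trans. Speech Audio Process.*, vol. 8, no. 6, pp. 656–663, 2000.

[3] L. Rey Vega, H. Rey, J. Benesty, and S. Tressens, "A new robust variable step-size NLMS algorithm," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

[4] G. Enzner and P. Vary, "Frequency-domain adaptive Kalman filter for acoustic echo control in hands-free telephones," *Signal Process.*, vol. 86, no. 6, 2006.

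[5] J.-M. Valin, "On adjusting the learning rate in frequency domain echo cancellation with double-talk," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, no. 3, 2007.

[6] R. K. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Trans. Autom. Control*, vol. 15, no. 2, 1970.

[7] S. Särkkä and A. Nummenmaa, "Recursive noise adaptive Kalman filtering by variational Bayesian approximations," *IEEE Trans. Autom. Control*, vol. 54, no. 3, 2009.

[8] G. Duran-Martin *et al.*, "Outlier-robust Kalman filtering through generalised Bayes," in *Proc. ICML*, 2024.

[9] M. S. Bartlett, "The information available in small samples," *Proc. Cambridge Philos. Soc.*, vol. 32, 1936.

[10] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, no. 1, 1948.

[11] R. J. Carroll and D. B. H. Cline, "An asymptotic theory for weighted least-squares with weights estimated by replication," *Biometrika*, vol. 75, no. 1, 1988.

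[12] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," in *Proc. STOC*, 2024.

[13] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[14] H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu, "Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency," in *Proc. COLT*, 2023.

[15] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, 1982.

[17] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

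[18] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. ICML*, 2009.

[19] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[20] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, vol. 207, 2017.

[21] P. J. Bickel and C. A. J. Klaassen, "Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location," *Adv. Appl. Math.*, vol. 7, 1986.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[23] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Boston, MA: Academic, 1988.
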